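\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\stir}[2]{\genfrac{\{}{\}}{0pt}{}{#1}{#2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Mixing Sets and the Poisson Behavior of Random Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
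Doron, Mosheiff, Resch and Ribeiro introduced \emph{mixing} sets in order to bound list sizes of random linear codes below capacity. We ask what mixing measures. Let $q^{-\kappa}$ be the probability that $X_1+X_2-X_3\in T$ for three random elements of $T\subseteq\F_q^n$, and let $N$ count the points of $T$ in a random coset of a random linear code. We show that the first $\kappa/48$ moments of $N$ are Poisson up to a relative error $q^{-\kappa/4}$, over every finite field and at every rate. Conversely, if the mean $\lambda$ of $N$ is at least $1$, then every moment of order $b$ between $C_q(\kappa+1)$ and $\log_q|T|$ is at least $2^{b^2/10}$.

This lets us follow list-recovery of random linear codes through capacity. Fix $q$ and the input list size $\ell<q$.
\begin{itemize}
\item For a fixed fraction $\rho\in(0,1-\ell/q)$ of errors, and for erasures when $\ell$ is not a power of the characteristic, the list size is $\Theta(n/\log(1+n/\lambda))$ at every rate. At capacity this is $\Theta(n/\log n)$.
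\item For $n\le\lambda\le q^{cn}$, with $c>0$ a small constant, the largest deviation of a list's size from $\lambda$ is $\Theta(\sqrt{\lambda n})$. This holds for errors as above when $\ell\ne q/2$, and for erasures over prime fields when $\ell\ge2$.
\item If $\ell>1$ is a power of the characteristic, the zero-error list size at capacity is $2^{\Theta(\sqrt n)}$. For small decoding radii, the list size at capacity is polynomial exactly when the number of errors is $\Omega(n/(\log n\log\log n))$.
\end{itemize}
\end{abstract}

\section{Introduction}

In \emph{list-recovery}, the receiver of a codeword of $\cC\subseteq\F_q^n$ learns a set $T_i$ of $\ell$ candidate symbols for each position $i$, and must produce all codewords that fit this information. With \emph{erasures}, an $\alpha$ fraction of the $T_i$ are replaced by $\F_q$, and the codewords that fit are those in the rectangle $T_1\times\dots\times T_n$. With \emph{errors}, they are those in the \emph{list-recovery ball} of words that miss at most $\rho n$ of the $T_i$. In both models the code is tested against exponentially many sets $T$ of a common size $M$. Its \emph{list size} $L(\cC)$ is the largest value of $|\cC\cap T|$.

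Let $\cC$ be the kernel of a uniformly random matrix $H\in\F_q^{m\times n}$, and put $\lambda=Mq^{-m}$. Capacity is the rate at which $\lambda$ passes through $1$, and at rate $\eps$ below capacity we have $\lambda\approx q^{-\eps n}$. If words entered the code independently, each $|\cC\cap T|$ would be nearly Poisson with mean $\lambda$. A union bound would then give $L(\cC)=O(L^*)$, where
\begin{equation}\label{eq:Lstar}
L^*=\frac{n}{\ln(1+n/\lambda)}.
\end{equation}
This benchmark has order $1/\eps$ below capacity, order $n/\log n$ at capacity, and order $\lambda$ once $\lambda\ge n$.

Words do not enter a linear code independently, and the effect can be large. When the $T_i$ may be multiples of a subfield, the zero-error list size is exponential in $1/\eps$~\cite{GLM22}. Doron, Mosheiff, Resch and Ribeiro~\cite{DMRR25} isolated a condition that prevents this. They call $T$ \emph{$\delta$-mixing} if independent uniform $X,X'\in T$ satisfy
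\[
\Pr[aX+a'X'\in T+z]\le q^{-\delta n}\qquad\text{for all } a,a'\in\F_q\setminus\{0\},\ z\in\F_q^n .
\]
They verify the condition for list-recovery balls and for rectangles over prime fields. Adapting an argument of Guruswami, H\aa stad and Kopparty~\cite{GHK11}, they deduce $L(\cC)=O(1/\eps)$.

In that work, mixing is a sufficient condition for one estimate, and it involves only two samples from $T$. We ask what it says about the code:
\begin{center}
\emph{How independent is a random linear code on a mixing set,\\ and is mixing necessary for this independence?}
\end{center}

\paragraph{Prior work}
Results that cover all input lists at once have focused on rates bounded away from capacity. Below capacity there is the $O(1/\eps)$ bound of~\cite{DMRR25}, which improved the exponential bound of Zyablov and Pinsker~\cite{ZP81}. For list-decoding, the leading constant has since been found by Yuan and Zhu~\cite{YZ26} and by Silas~\cite{Sil26}. At a constant gap $\eta$ above capacity, Doron, Leonov, Mosheiff, Navas, Resch and Ribeiro~\cite{DLM26} showed that over prime fields every rectangle holds $(1\pm q^{-\Omega(\eta n)})\lambda$ codewords. They also raise the question of narrower gaps.

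More is known for the translates of a \emph{single} set, which is the setting of linear hashing~\cite{ADM99}. Jaber, Kumar and Zuckerman~\cite{JKZ25} proved optimal bounds on the expected maximum load over $\F_2$. See~\cite{KM26} for other fields and~\cite{DD22,Lun26} for two-sided bounds. These theorems allow an arbitrary set. For that reason they cannot hold at load $O(L^*)$ with failure probability small enough for a union bound over all input lists, as the subfield example shows.

Linial and Mosheiff~\cite{LM20} and Samorodnitsky~\cite{Sam24} estimated high moments of the number of codewords on a binary Hamming sphere. Tails for a fixed bucket of a linear hash function were studied for worst-case keys in~\cite{Bsh26} and for random keys in~\cite{SSV26}. It is known that the \emph{fourth} moment of a binary bucket depends on additive energy; see, e.g.,~\cite{Tho26}. We are not aware of earlier work that ties mixing to the number of Poisson moments.

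\subsection{Our Contribution}

We measure the mixing of a nonempty set $T\subseteq\F_q^n$ by
\[
\kappa(T)=-\log_q\Pr_{X_1,X_2,X_3\sim T}[X_1+X_2-X_3\in T].
\]
If $\delta$ is the best mixing parameter of $T$, then $\delta n\le\kappa(T)\le2\delta n$ (Remark~\ref{rem:equiv}).

\paragraph{Mixing counts Poisson moments.}
Let $N=|\{x\in T:Hx=Y\}|$, where $Y\in\F_q^m$ is uniform and independent of $H$. Let $P$ be a Poisson variable with the same mean $\lambda=|T|q^{-m}$.

\begin{theorem}[see Theorems~\ref{thm:poisson} and~\ref{thm:converse}]\label{thm:intro-main}
Let $T\subseteq\F_q^n$ be nonempty, let $\kappa=\kappa(T)$, and let $m,b$ be positive integers.
\begin{enumerate}
\item If $b\le\kappa/48$, then $\E[N^b]=(1\pm q^{-\kappa/4})\,\E[P^b]$.
\item If $\lambda\ge1$ and $C_q(\kappa+1)\le b\le\log_q|T|$, then $\E[N^b]\ge2^{b^2/10}$. Here $C_q$ depends only on $q$.
\end{enumerate}
\end{theorem}

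For comparison, $\E[P^b]\le(\lambda+b)^b$. So for bounded $\lambda\ge1$, and among orders up to $\log_q|T|$, the moments stop being Poisson at order $\Theta_q(\kappa+1)$. Some upper limit on $b$ is needed in the second item, because a linearly independent set is hashed with full independence.

\paragraph{List-recovery at every rate.}
On a $\delta$-mixing set we have $\Omega(n)$ Poisson moments. This is enough to show that the benchmark~\eqref{eq:Lstar} is the truth.

\begin{theorem}[see Theorem~\ref{thm:list}]\label{thm:intro-list}
Fix $q$ and $1\le\ell<q$. Consider list-recovery from a fixed fraction $\rho\in(0,1-\ell/q)$ of errors, or from a fixed fraction $\alpha\in[0,1)$ of erasures. For erasures, assume that $\ell$ is not a power of the characteristic (in particular $\ell\ne1$). Then, uniformly over $1\le m\le n$, with high probability $L(\cC)=\Theta(L^*)$.
\end{theorem}

A version of Theorem~\ref{thm:intro-main} for central moments gives the fluctuations above capacity.

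\begin{theorem}[see Theorem~\ref{thm:dev} and Corollary~\ref{cor:threshold}]\label{thm:intro-dev}
In the setting of Theorem~\ref{thm:intro-list}, assume also that $\ell\ne q/2$ in the case of errors, and that $q$ is prime in the case of erasures. There is a constant $c_0>0$ such that, if $n\le\lambda\le q^{c_0n}$, then with high probability
\[
\max_T\bigl||\cC\cap T|-\lambda\bigr|=\Theta\bigl(\sqrt{\lambda n}\bigr).
\]
Moreover, for $\lambda\ge1$, all lists have size $(1+o(1))\lambda$ with high probability if and only if $\lambda/n\to\infty$.
\end{theorem}

Thus for fixed $q$, the equidistribution that~\cite{DLM26} establishes $\Omega(n)$ dimensions above capacity begins $\log_qn+\omega(1)$ dimensions above it, and no earlier.

\paragraph{Few errors in small characteristic.}
The subfield example concerns rectangles, and~\cite{DMRR25} shows that a constant fraction of errors removes it. We determine how many errors this takes.

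\begin{theorem}[see Theorem~\ref{thm:few}]\label{thm:intro-few}
Fix $q$, and let $1<\ell<q$ be a power of the characteristic. There are constants $\rho_0,c,C>0$ with the following property. Consider list-recovery from $0\le t\le\rho_0n$ errors, with $m\le n$ and $\lambda\le1$. Then with high probability
\[
2^{\lfloor cn/G\rfloor}\le L(\cC)\le2^{Cn/G}L^*,\qquad\text{where}\quad G=\log_q\frac1\lambda+t\ln\frac nt+\sqrt n .
\]
\end{theorem}

Here $t\ln(n/t)$ means $0$ when $t=0$. At capacity, the zero-error list size is therefore $2^{\Theta(\sqrt n)}$. In the range of the theorem, the list size at capacity is polynomial if and only if $t=\Omega(n/(\log n\log\log n))$.

\begin{remark}[on the role of the field]
The bound $C(\rho,\ell,q)/\eps$ of~\cite{DMRR25} for errors holds over all fields, but its best constant depends strongly on the field. Let $\rho\to0$. If $\ell>1$ is a power of the characteristic, that constant is $2^{\Theta(1/(\rho\log(1/\rho)))}$ by Theorem~\ref{thm:intro-few}; take $\eps=\rho$ for the lower bound. If $\ell$ is not a power of the characteristic, the constant stays bounded (Theorem~\ref{thm:few}).
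\end{remark}

\subsection{Technical Overview}

The $b$-th moment of $N$ is a sum over \emph{patterns}, meaning systems of affine relations among $b$ points. Patterns that only declare some points equal produce the Poisson moment. Any other pattern has a relation among three or more points, and mixing saves a factor $q^{-\Omega(\kappa)}$ on it. There are $q^{\Theta(b^2)}$ patterns, so one such saving reaches only $b=O(\sqrt\kappa)$.

To reach $b=\Omega(\kappa)$, we write a pattern as a matrix that expresses some points in terms of the others. Its \emph{width} is the largest $k$ for which some $k$ rows contain two invertible $k\times k$ submatrices on disjoint columns. H\"older's inequality shows that a pattern of width $k$ saves $q^{-\kappa k/2}$. On the other hand, modulo one subspace of dimension at most $3k$, each row of such a pattern has at most one nonzero entry. Hence patterns of width $k$ outnumber the equality patterns by a factor of only $q^{O(kb)}$. Both exponents are linear in $k$, and the saving wins when $b\le\kappa/48$. Width takes the place of the increasing chains of~\cite{GHK11,DMRR25}. It keeps their idea of finding two fresh samples per relation, but allows a change of basis first.

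For central moments we subtract the mean from $1_T$. Patterns with fewer than $b/2$ relations then nearly cancel, provided that $T$ has no large Fourier coefficient. Rectangles do have large coefficients, at frequencies of low weight. We remove them by applying the parity checks in two stages.

For the converse, the polynomial Freiman--Ruzsa theorem~\cite{GGMT24} shows that a poorly mixing set is dense in a coset of a large additive subgroup. If the code contains $d$ independent vectors of that subgroup, it contains all $2^d$ of their subset sums. This forces the high moments to be large.

\subsection{Open Problems}
\begin{itemize}
\item What is the leading constant in the list size $\Theta(n/\log n)$ at capacity?
\item How far above capacity does the law $\Theta(\sqrt{\lambda n})$ persist, and what happens for errors with $\ell=q/2$?
\item Can the second item of Theorem~\ref{thm:intro-main} be proved without the polynomial Freiman--Ruzsa theorem?
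\end{itemize}

\section{Preliminaries}

\subsection{Notation}
The characteristic of $\F_q$ is $p$, and $1$ counts as a power of $p$. We write $(x)_j=x(x-1)\cdots(x-j+1)$, $x_+=\max(x,0)$ and $\|Z\|_b=(\E|Z|^b)^{1/b}$. In Sections~\ref{sec:rates} and~\ref{sec:few}, $n$ is large and \emph{with high probability} means with probability $1-e^{-\Omega(n)}$. Implied constants there depend on the fixed parameters, and never on $n$, $m$ or $t$.

Fix a nontrivial additive character $\chi$ of $\F_q$, and set $\widehat f(u)=\sum_xf(x)\chi(-u\cdot x)$. With $u$ uniform, we have $f(x)=\E_u\widehat f(u)\chi(u\cdot x)$ and $\E_u|\widehat f(u)|^2=\sum_x|f(x)|^2$.

\subsection{The Random Code Model}
Throughout, $H\in\F_q^{m\times n}$ and $Y,Y'\in\F_q^m$ are uniform and independent, and $\cC=\ker H$. The matrix has rank $m$ except with probability at most $q^{m-n}$.

A \emph{weighted set} is a nonzero function $f\colon\F_q^n\to[0,1]$. Its mass, loads and mean load are
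\[
M=\sum_xf(x),\qquad N_f(y)=\sum_{x:Hx=y}f(x),\qquad\lambda=Mq^{-m}.
\]
We identify a set $T$ with $1_T$, and write $N=N_f(Y)$.

For $P$ Poisson with mean $\lambda$, and Stirling numbers of the second kind $\stir bj$, we use the standard facts
\begin{equation}\label{eq:poisson}
\E P^b=\sum_{j=1}^b\stir bj\lambda^j,\qquad j^{b-j}\le\stir bj\le2^bj^{b-j},\qquad\|P\|_b\le\frac b{\ln(1+b/\lambda)}.
\end{equation}
The last one (see~\cite{Ahl22}) follows from $x^b\le(b/(es))^be^{sx}$ with $s=\ln(1+b/\lambda)$. Its right side increases with $b$ and is at most $\lambda+b$.

\subsection{Mixing Sets}
For a weighted set $f$, define $\kappa(f)\ge0$ by
\begin{equation}\label{eq:kappa}
M^3q^{-\kappa(f)}=\sum_{x_1+x_2=x_3+x_4}f(x_1)f(x_2)f(x_3)f(x_4)=\E_u|\widehat f(u)|^4 .
\end{equation}
For a set $T$, the middle expression is its additive energy, and we recover $\kappa(T)$. The energy is at least $|T|^2$, from the trivial solutions, and at least $|T|^4q^{-n}$, from $u=0$. Therefore
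\begin{equation}\label{eq:size}
q^{\kappa(T)}\le|T|\le q^{n-\kappa(T)}.
\end{equation}
The \emph{bias} of $f$ is $\beta(f)=\max_{u\ne0}|\widehat f(u)|/M$.

\subsection{List-Recovery Notions}
For erasures, the test sets are the rectangles with $\lfloor\alpha n\rfloor$ sides equal to $\F_q$ and all other sides of size $\ell$. For $t$ errors, they are the balls
\[
B=\bigl\{x\in\F_q^n:\ |\{i:x_i\notin T_i\}|\le t\bigr\},\qquad|T_1|=\dots=|T_n|=\ell .
\]
Allowing smaller input lists would not change the list size. A ball has $\sum_{i\le t}\binom ni(q-\ell)^i\ell^{n-i}$ elements.

\begin{definition}[mixing family]
An \emph{$(a,\delta)$-family} is a nonempty collection $\cT$ of at most $q^{an}$ subsets of $\F_q^n$, closed under translation, whose members have a common size $M$ and satisfy $\kappa(T)\ge\delta n$.
\end{definition}

Since $N_T(Hx)=|\cC\cap(T-x)|$, for a family closed under translation we have $L(\cC)=\max_{T,y}N_T(y)$.

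\begin{proposition}[essentially~\cite{DMRR25}]\label{prop:families}
In both settings of Theorem~\ref{thm:intro-list}, the test sets form a $(q,\delta)$-family for some constant $\delta>0$ and all large $n$.
\end{proposition}
\begin{proof}
There are at most $2^{qn}$ test sets. For errors, \cite[Section~4.1]{DMRR25} proves that for fixed $q$, $\ell<q$ and $\rho\in(0,1-\ell/q)$ there is $\delta>0$ such that all balls of radius $\rho n$ are $\delta$-mixing for large $n$. Conditioning on $X_3$ gives $\kappa\ge\delta n$.

For erasures, note that $\kappa$ is additive over products. A set closed under $x_1+x_2-x_3$ is a coset of an additive subgroup, so its size is a power of $p$. Each side of size $\ell$ thus contributes at least $-\log_q(1-q^{-3})$.
\end{proof}

\section{Poisson Moments via Mixing}

\subsection{Patterns}
A \emph{pattern} of length $b$ is a subspace $W\le\F_q^b$ all of whose vectors have coordinate sum zero. We always write $r=\dim W$, so $0\le r<b$. A tuple $\mathbf x\in(\F_q^n)^b$ \emph{solves} $W$ if $\sum_iw_ix_i=0$ for all $w\in W$. Put
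\[
\theta_r=\prod_{i=0}^{r-1}(1-q^{i-m})_+ .
\]
Then $0\le\theta_r\le1$ and $\theta_{r+r'}\le\theta_r\theta_{r'}$, and $\theta_r\ge1/4$ for $r\le m$.

The following expansion is a finite-field counterpart of Rogers' formula for random lattices~\cite{Rog55}. A related expansion is used in~\cite{LM20}.

\begin{lemma}\label{lem:expand}
For every function $F\colon(\F_q^n)^b\to\mathbb R$,
\[
\E\sum_{\mathbf x}F(\mathbf x)\prod_{i=1}^b1_{\{Hx_i=Y\}}=\sum_W\theta_r\,q^{-m(b-r)}\sum_{\mathbf x\text{ solves }W}F(\mathbf x).
\]
Suppose that $b$ is even and that $Y$ is replaced by $Y'$ for $i>b/2$. Then the same identity holds with $W$ restricted to \emph{split} patterns, whose vectors sum to zero on each half of $[b]$.
\end{lemma}
\begin{proof}
Let $U$ be the space of linear relations among the vectors $(x_i,1)$. The uniform matrix $[H\mid-Y]$ annihilates all these vectors with probability $q^{-mb}q^{m\dim U}$. Sorting the $m$-tuples of vectors of $U$ by their span gives $q^{m\dim U}=\sum_{W\le U}\theta_rq^{mr}$. Now exchange the sums. For the second statement, use $(x_i,1,0)$ on the first half and $(x_i,0,1)$ on the second.
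\end{proof}

Fix a weighted set $f$ with mass $M$, and let $\kappa=\kappa(f)$. For $\varphi\colon\F_q^n\to\mathbb R$ define
\[
\pi_W(\varphi)=M^{-(b-r)}\sum_{\mathbf x\text{ solves }W}\ \prod_{i=1}^b\varphi(x_i).
\]
Lemma~\ref{lem:expand} then gives
\begin{equation}\label{eq:moment}
\E\Bigl(\sum_{x:Hx=Y}\varphi(x)\Bigr)^b=\sum_W\theta_r\,\lambda^{b-r}\,\pi_W(\varphi).
\end{equation}

For each $W$, fix by Gaussian elimination a set $I\subseteq[b]$ of $b-r$ free indices. The solutions of $W$ are given by
\[
x_j=\sum_{i\in I}A_{ji}x_i\qquad(j\notin I),
\]
where $A$ is an $r\times(b-r)$ matrix with all row sums equal to $1$. The pair $(I,A)$ determines $W$.

\begin{definition}[width]
The \emph{width} of $W$ is the largest $k\ge0$ for which there are a set $R$ of $k$ rows and disjoint sets $J_1,J_2$ of $k$ columns each, such that $A[R,J_1]$ and $A[R,J_2]$ are both invertible.
\end{definition}

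The width is zero exactly when every row of $A$ is a standard basis vector. In that case $W$ says that the $x_i$ are constant on the blocks of a partition of $[b]$. So there are $\stir b{b-r}$ patterns of dimension $r$ and width zero.

\subsection{The Cost and the Number of Wide Patterns}

We first show that mixing passes from scalars to invertible matrices.

\begin{lemma}\label{lem:tensor}
Let $F(\mathbf x)=f(x_1)\cdots f(x_k)$. For invertible $A_1,A_2\in\F_q^{k\times k}$ and any $\mathbf z\in(\F_q^n)^k$,
\[
\sum_{\mathbf x,\mathbf x'}F(\mathbf x)F(\mathbf x')F(A_1\mathbf x+A_2\mathbf x'+\mathbf z)\le M^{2k}q^{-\kappa k/2}.
\]
Consequently, $\pi_W(f)\le q^{-\kappa k/2}$ for every pattern $W$ of width $k$.
\end{lemma}
\begin{proof}
By Fourier inversion, the sum is at most
\[
\E_{\mathbf u}\bigl|\widehat F(\mathbf u)\,\widehat F(-A_1^{\mathsf T}\mathbf u)\,\widehat F(-A_2^{\mathsf T}\mathbf u)\bigr| .
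\]
Each of the three arguments is uniformly distributed. H\"older's inequality therefore bounds this by $\E|\widehat F|^3=(\E|\widehat f|^3)^k$. By Cauchy--Schwarz, Parseval and~\eqref{eq:kappa},
\[
\E|\widehat f|^3\le\bigl(\E|\widehat f|^2\cdot\E|\widehat f|^4\bigr)^{1/2}\le(M\cdot M^3q^{-\kappa})^{1/2}.
\]
This proves the first claim.

For the second, use $f\le1$ to discard the factors of the rows outside $R$. Fix the $x_i$ with $i\in I\setminus(J_1\cup J_2)$, and apply the first claim with $A_s=A[R,J_s]$. Summing over the fixed variables contributes $M^{b-r-2k}$.
\end{proof}

\begin{remark}\label{rem:equiv}
The case $k=1$ shows that every set $T$ is $(\kappa(T)/2n)$-mixing. Conversely, conditioning on $X_3$ shows that a $\delta$-mixing set has $\kappa(T)\ge\delta n$.
\end{remark}

\begin{lemma}\label{lem:count}
If $W$ has width $k$, then there is a subspace $V\le\F_q^I$ of dimension at most $3k$ such that each row of $A$ lies in $V+\F_qe_i$ for some $i\in I$. Consequently, for $k\ge1$ there are at most $q^{8kb}(b-r)^r$ patterns of length $b$, dimension $r$ and width $k$.
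\end{lemma}
\begin{proof}
Let $R,J_1,J_2$ witness the width. Let $V$ be spanned by the rows in $R$ and the vectors $e_i$ with $i\in J_1\cup J_2$.

Take a row $v$ outside $R$. For $s=1,2$, subtract a combination of the rows in $R$ from $v$ to get a vector $v^{(s)}$ that vanishes on $J_s$. Let $Z_s$ be the support of $v^{(s)}$ outside $J_1\cup J_2$. Suppose that there are distinct $j_1\in Z_1$ and $j_2\in Z_2$. Add the row $v$ to $R$ and the column $j_s$ to $J_s$. The column sets remain disjoint. Each submatrix remains invertible, since replacing $v$ by $v^{(s)}$ makes it block triangular. This contradicts the maximality of $k$. Hence $|Z_s|\le1$ for some $s$, and so $v\in V+\F_qe_i$ for some $i$.

For the count, there are at most $2^b$ choices of $I$, at most $q^{3kb}$ choices of $V$, and at most $q^{3k+1}(b-r)$ choices for each of the $r$ rows. The product is at most $q^{2b+6kb}(b-r)^r$.
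\end{proof}

Suppose that $1\le b\le\kappa/48$, so that $\kappa\ge48$. The two lemmas give, for each $r$,
\begin{equation}\label{eq:wide}
\sum_{\substack{\dim W=r\\\text{width}\ge1}}\pi_W(f)\le(b-r)^r\sum_{k\ge1}q^{(8b-\kappa/2)k}\le2q^{-\kappa/3}(b-r)^r\le q^{-\kappa/4}(b-r)^r.
\end{equation}

\begin{theorem}[Poisson moments]\label{thm:poisson}
Let $T\subseteq\F_q^n$ be nonempty, let $\kappa=\kappa(T)$, and let $m\ge1$. For every integer $1\le b\le\kappa/48$,
\[
\bigl|\E N^b-\E P^b\bigr|\le q^{-\kappa/4}\,\E P^b .
\]
\end{theorem}
\begin{proof}
Apply~\eqref{eq:moment} with $\varphi=1_T$. Patterns of width zero have $\pi_W=1$, so they contribute at most $\E P^b$. By~\eqref{eq:wide} and~\eqref{eq:poisson}, the others contribute at most
\[
q^{-\kappa/4}\sum_{j=1}^bj^{b-j}\lambda^j\le q^{-\kappa/4}\,\E P^b .
\]

In the other direction, any $j$ points all satisfy $Hx=Y$ with probability at least $q^{-mj}$. Hence
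\[
\E N^b\ge\sum_j\stir bj(M)_j\,q^{-mj}\ge(1-b^2/M)\,\E P^b .
\]
Finally, $b^2/M\le q^{2b-\kappa}\le q^{-\kappa/4}$ by~\eqref{eq:size}.
\end{proof}

\subsection{Central Moments}

Let $\beta=\beta(f)$, $\tau=Mq^{-n}$ and $\sigma=f-\tau$. Define $D(y)=\sum_{x:Hx=y}\sigma(x)$. Whenever $H$ has rank $m$, we have $D(y)=N_f(y)-\lambda$ for every $y$.

\begin{lemma}\label{lem:cancel}
If $W$ has dimension $r$ and width $k$, then
\[
|\pi_W(\sigma)|\le\min\bigl\{2^bq^{-\kappa k/2},\ \beta^{(b-2r)_+}\bigr\}.
\]
\end{lemma}
\begin{proof}
The weighted set $f'=(f+\tau)/2$ has mass $M$ and satisfies $|\widehat{f'}|\le|\widehat f|$, so $\kappa(f')\ge\kappa$. Since $|\sigma|\le2f'$, the first bound follows from Lemma~\ref{lem:tensor}.

For the second bound, we use that $|\sigma|\le1$, that $\sum\sigma^2\le M$, and that $|\widehat\sigma|\le\beta M$ everywhere. Let $s$ be the rank of $A$, and let $A[R,J]$ be an invertible $s\times s$ submatrix. Write $A_R=A[R,I]$. In a solution of $W$, all the $x_j$ with $j\notin I$ are linear functions of $\mathbf z=(x_j)_{j\in R}$. Thus $M^{b-r}\pi_W(\sigma)=\sum_{\mathbf z}\Psi_1(\mathbf z)\Psi_2(\mathbf z)$, where
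\[
\Psi_1(\mathbf z)=\prod_{j\notin I}\sigma(x_j(\mathbf z)),\qquad\Psi_2(\mathbf z)=\sum_{\mathbf x_I:\,A_R\mathbf x_I=\mathbf z}\ \prod_{i\in I}\sigma(x_i).
\]
Keeping only the factors in $R$ gives $\sum\Psi_1^2\le M^s$.

Next, $\widehat{\Psi_2}(\mathbf u)=\prod_{i\in I}\widehat\sigma((A_R^{\mathsf T}\mathbf u)_i)$. For uniform $\mathbf u$, the $s$ arguments indexed by $J$ are uniform and independent. Bounding the other factors by $\beta M$ and using Parseval, we get $\sum\Psi_2^2\le M^s(\beta M)^{2(b-r-s)}$. Cauchy--Schwarz now yields $|\pi_W(\sigma)|\le\beta^{b-r-s}$. This suffices, as $\beta\le1$ and $s\le\min(r,b-r)$.
\end{proof}

\begin{theorem}[central moments]\label{thm:central}
Let $f$ be a weighted set, let $2\le b\le\kappa/48$ be even, and put $\Phi_b=b+\sqrt{\lambda b}+\lambda\sqrt\beta$. Then $\|D(Y)\|_b\le5\Phi_b$. Moreover, the patterns of length $b$ satisfy
\begin{equation}\label{eq:central-wide}
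\sum_{\mathrm{width}(W)\ge1}\lambda^{b-r}|\pi_W(\sigma)|\le q^{-\kappa/12}(3\Phi_b)^b .
\end{equation}
\end{theorem}
\begin{proof}
For each $r$ we have
\[
\lambda^{b-r}b^r\beta^{(b-2r)_+/2}\le\Phi_b^b .
\]
Indeed, the left side equals $(\lambda b)^r(\lambda\sqrt\beta)^{b-2r}$ if $r\le b/2$, and $(\lambda b)^{b-r}b^{2r-b}$ otherwise.

For positive width, take the geometric mean of the two bounds in Lemma~\ref{lem:cancel}. By Lemma~\ref{lem:count}, and summing over the $b$ values of $r$, the left side of~\eqref{eq:central-wide} is at most
\[
b\,2^{b/2}\,\Phi_b^b\sum_{k\ge1}q^{(8b-\kappa/4)k}\le2b\,2^{b/2}q^{-\kappa/12}\,\Phi_b^b\le q^{-\kappa/12}(3\Phi_b)^b .
\]
There are at most $2^bb^r$ patterns of width zero and dimension $r$. By the second bound in Lemma~\ref{lem:cancel}, all patterns of width zero together contribute at most $b2^b\Phi_b^b\le(3\Phi_b)^b$ to~\eqref{eq:moment}. Hence $\E D(Y)^b\le2(3\Phi_b)^b\le(5\Phi_b)^b$.
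\end{proof}

\section{Necessity of Mixing}

We use two results from additive combinatorics. Let $K\ge2$.
\begin{itemize}
\item The Balog--Szemer\'edi--Gowers theorem~\cite{BS94,Gow98}: a finite set $T$ in an abelian group with additive energy at least $|T|^3/K$ has a subset $T'$ with $|T'|\ge K^{-O(1)}|T|$ and $|T'+T'|\le K^{O(1)}|T'|$.
\item The polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao~\cite{GGMT24}: in an abelian group of exponent $p$, a finite nonempty set $T'$ with $|T'+T'|\le K|T'|$ is covered by $K^{O_p(1)}$ cosets of a subgroup of size at most $|T'|$.
\end{itemize}

\begin{theorem}[converse]\label{thm:converse}
For every $q$ there is $C_q$ such that the following holds. If $T\subseteq\F_q^n$ has $\lambda\ge1$, and $b$ is an integer with $C_q(\kappa(T)+1)\le b\le\log_q|T|$, then $\|N\|_b\ge2^{b/10}$.
\end{theorem}
\begin{proof}
Apply the two theorems in turn, starting from $K=q^{\kappa(T)+1}$. We obtain $\Delta=K^{O_p(1)}$, an additive subgroup $V$ with $|V|\le|T|$, and a coset $v+V$ such that $T_0=T\cap(v+V)$ has at least $|T|/\Delta$ elements. Since $\lambda\ge1$,
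\[
|V|\ge|T_0|\ge q^m/\Delta\qquad\text{and}\qquad|T_0|/|V|\ge1/\Delta .
\]
Choose $C_q$ so that $b\ge90\log_2(2\Delta^2)$.

Let $U=V\cap\ker H$. The coset $v+V$ splits into $|V|/|U|$ cosets of $U$, on which $H$ takes distinct constant values. By convexity,
\begin{equation}\label{eq:jensen}
\E_YN^b\ge q^{-m}|T_0|\Bigl(\frac{|T_0||U|}{|V|}\Bigr)^{b-1}\ge\Delta^{-b}|U|^{b-1}.
\end{equation}

Let $d=\lfloor(b-1)/2\rfloor\ge b/3$, and let $Z$ count the $\F_p$-independent $d$-tuples in $U$. We have $p^d\le q^b/\Delta\le|T|/\Delta\le|V|$, so $V$ contains at least $(|V|/2)^d$ such tuples. Each lies in $\ker H$ with probability at least $q^{-md}$. Hence $\E Z\ge(2\Delta)^{-d}$.

Always $Z\le|U|^d$, and $Z>0$ forces $|U|\ge2^d$. Therefore $|U|^{b-1}\ge|U|^{2d}\ge2^{d^2}Z$. Averaging~\eqref{eq:jensen} over $H$ gives
\[
\E N^b\ge\Delta^{-b}(2\Delta)^{-d}2^{d^2}\ge\Bigl(\frac{2^{b/9}}{2\Delta^2}\Bigr)^b\ge2^{b^2/10}.\qedhere
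\]
\end{proof}

\section{List-Recovery at Every Rate}\label{sec:rates}

\subsection{The List Size}

We state the upper bound for a general amount of mixing, since Section~\ref{sec:few} needs it.

\begin{lemma}\label{lem:upper}
Let $m\le n$, and let $\cT$ consist of at most $q^{an}$ sets of size $M$, each with $\kappa(T)\ge\kappa_0\ge48$. With probability at least $1-q^{-n}$,
\[
\max_{T\in\cT,\ y}N_T(y)\le2q^{96(a+2)n/\kappa_0}\,L^* .
\]
\end{lemma}
\begin{proof}
Let $b=\lfloor\kappa_0/48\rfloor$, so that $\kappa_0/96\le b\le n$. Theorem~\ref{thm:poisson} and~\eqref{eq:poisson} give $\|N_T(Y)\|_b\le2L^*$. By Markov's inequality, $N_T(Y)$ exceeds $2q^{(a+2)n/b}L^*$ with probability at most $q^{-(a+2)n}$. Passing from a random $Y$ to all $y$ costs a factor $q^m$, and the union over $T$ costs $q^{an}$.
\end{proof}

\begin{theorem}[list size]\label{thm:list}
Fix $q$ and $a,\delta>0$. For every $(a,\delta)$-family and every $1\le m\le n$, with high probability $L(\cC)=\Theta(L^*)$.
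\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, fix one $T$ in the family. If $\lambda\ge n$, then $\max_yN_T(y)\ge\lambda\ge L^*\ln2$.

Suppose that $\lambda<n$, and let $b=\lfloor\delta L^*/200\rfloor$. Then $L^*\le n/\ln2$, so $2b\le\delta n/48$. Since $L(\cC)\ge1$, it suffices to show that $L(\cC)\ge b$ when $b\ge1$. Let $Z=\E_Y(N_T(Y))_b$. This is a function of $H$, and it is positive exactly when some load is at least $b$. As in Theorem~\ref{thm:poisson}, $\E Z\ge(1-b^2/M)\lambda^b$.

To bound $\E Z^2$, apply the split form of Lemma~\ref{lem:expand} with length $2b$. Take $F$ to indicate the tuples in $T^{2b}$ whose entries are distinct within each half. A nonzero split pattern of width zero forces an equality within a half, so it contributes nothing. By~\eqref{eq:wide},
\[
\E Z^2\le\lambda^{2b}+q^{-\delta n/4}\sum_{r=1}^{2b-1}\lambda^{2b-r}(2b)^r\le\lambda^{2b}\Bigl(1+q^{-\delta n/4}(1+n/\lambda)^{2b}\Bigr).
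\]
Our choice of $b$ gives $(1+n/\lambda)^{2b}\le e^{\delta n/100}$, and $M\ge q^{\delta n}$ by~\eqref{eq:size}. Thus
\[
\Pr[Z>0]\ge(\E Z)^2/\E Z^2\ge1-e^{-\Omega(n)}.\qedhere
\]
\end{proof}

Together with Proposition~\ref{prop:families}, this proves Theorem~\ref{thm:intro-list}.

\subsection{Fluctuations above Capacity}

We need a weak form of the Fourier concentration condition of~\cite{DLM26}. A sequence of families, one for each $n$, has \emph{Fourier decay} if for every $\gamma>0$ there is $\gamma'>0$ such that, for large $n$ and every member $T$,
\[
|\widehat{1_T}(u)|\le q^{-\gamma'n}|T|\qquad\text{whenever }\wt(u)\ge\gamma n .
\]
Here $\wt$ is the Hamming weight.

\begin{lemma}\label{lem:decay}
The test sets in Theorem~\ref{thm:intro-dev} have Fourier decay.
\end{lemma}
\begin{proof}
Over a prime field, a nontrivial character is injective. Its average over a set with at least two elements therefore has modulus bounded away from $1$. Multiplying over the support of $u$ settles the case of erasures.

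For errors, let $X$ be uniform in a ball, and condition on its set of error positions. The coordinates of $X$ become independent, each uniform on $T_i$ or on its complement. A nontrivial character has opposite sums over these two sets, so both sums have modulus at most $\min(\ell,q-\ell)$. Let $S$ be the set of positions at which $X$ lies in the larger of the two sets. Each position of $S$ in the support of $u$ contributes a factor of modulus at most $\min(\ell,q-\ell)/\max(\ell,q-\ell)<1$.

If $\ell>q/2$, then $|S|\ge(1-\rho)n$. If $\ell<q/2$, then $|S|\ge\rho n/2$ with high probability, because for $\rho<1-\ell/q$ the ball of half the radius is exponentially smaller. Given its size, $S$ is a uniformly random subset of $[n]$. By Hoeffding's inequality for sampling without replacement, it meets the support of $u$ in $\Omega(n)$ positions with high probability. Averaging over the error positions proves the claim.
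\end{proof}

\begin{theorem}[fluctuations]\label{thm:dev}
Fix $q$ and $a,\delta>0$, and a sequence of $(a,\delta)$-families $\cT$ with Fourier decay. There is $c_0>0$ such that, if $n\le\lambda\le q^{c_0n}$, then with high probability
\[
\max_{T\in\cT}\bigl||\cC\cap T|-\lambda\bigr|=\Theta\bigl(\sqrt{\lambda n}\bigr).
\]
\end{theorem}
\begin{proof}
\emph{Reduction to small bias.} We hash in two stages, a device that goes back to~\cite{ADM99}. Let $m'=\lceil\log_qM+\delta n/2\rceil$. By~\eqref{eq:size} and $\lambda\ge1$,
\[
m+\delta n/2\le m'\le n-\delta n/3 .
\]
Let $H_1\in\F_q^{m'\times n}$ and $H_2\in\F_q^{m\times m'}$ be uniform and independent. Both $H$ and $H_2H_1$ have rank $m$ with high probability. Their laws are invariant under right multiplication by invertible matrices, so both are uniform conditioned on this event. We may therefore take $H=H_2H_1$. When the rank is $m$, the quantity to be estimated equals $\max_{T,y}|N_T(y)-\lambda|$.

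There are constants $\gamma>0$ and $K\ge1$ such that, with high probability, $H_1$ has the following two properties.
\begin{itemize}
\item Every $v\ne0$ has $\wt(H_1^{\mathsf T}v)\ge\gamma n$. This is a union bound, with $\gamma$ chosen so that at most $q^{\delta n/6}$ vectors have weight below $\gamma n$.
\item Every $T\in\cT$ has at most $K$ points in each fiber of $H_1$. This is Lemma~\ref{lem:upper}, since $Mq^{-m'}\le q^{-\delta n/2}$.
\end{itemize}
Fix such an $H_1$. For $T\in\cT$, define a weighted set on $\F_q^{m'}$ by $f(z)=|T\cap H_1^{-1}(z)|/K$. It has mass $M_f=M/K$ and density $\tau=M_fq^{-m'}\le q^{-\delta n/2}$. Its mean load under $H_2$ is $\mu=\lambda/K$. Since $\widehat f(v)=\widehat{1_T}(H_1^{\mathsf T}v)/K$, its bias satisfies $\beta\le q^{-\gamma'n}$. Separating $v=0$ in~\eqref{eq:kappa} and using Parseval gives $q^{-\kappa(f)}\le\tau+\beta^2$. So $\kappa(f)\ge\delta'n$ for a constant $\delta'\in(0,1)$.

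Take $c_0=\min(\gamma',\delta/2)$. Then $\mu\beta\le1$ and $m\ge\delta n/2$. We apply Theorem~\ref{thm:central} to $f$ and $H_2$. When $H_2$ has rank $m$, we have $D(y)=(N_T(y)-\lambda)/K$.

\medskip\noindent\emph{Upper bound.} Let $b$ be the largest even integer not exceeding $\delta'n/48$. Since $\lambda\ge n$ and $\mu\beta\le1$, we have $\Phi_b=O(\sqrt{\lambda n})$. Use Markov's inequality and a union bound as in Lemma~\ref{lem:upper}. With probability at least $1-q^{-n}$, all $T$ and $y$ satisfy
\[
|D(y)|\le5q^{(a+2)n/b}\Phi_b=O(\sqrt{\lambda n}).
\]

\medskip\noindent\emph{Lower bound.} Fix one $T$, and now let $b=2\lfloor cn\rfloor$ for a small constant $c>0$. We may assume that $2b\le\delta'n/48$ and $b\le\min(m,\mu)$. Then $\Phi_b\le\Phi_{2b}\le5\sqrt{\mu b}$. Put
\[
Z=\E_YD(Y)^b,\qquad Z_0=\sum_{\mathrm{width}(W)=0}\theta_r\,\mu^{b-r}\pi_W(\sigma),
\]
where the sum is over patterns of length $b$.

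All terms of $Z_0$ are nonnegative. Indeed, for a partition, $\pi_W(\sigma)$ is the product of $M_f^{-1}\sum_z\sigma(z)^j$ over its block sizes $j$. The nonzero values of $f$ are at least $1/K\ge2\tau$, so each value of $\sigma$ is $-\tau$ or at least $\tau$. For odd $j$ this gives $\sum\sigma^j\ge\tau^{j-1}\sum\sigma=0$.

Also $M_f^{-1}\sum\sigma^2\ge1/K-\tau\ge1/(2K)$. There are at least $(b/2)!\ge(b/(2e))^{b/2}$ partitions into pairs, and keeping only these gives
\[
Z_0\ge\frac14\Bigl(\frac{\mu b}{4eK}\Bigr)^{b/2}.
\]

A split pattern of length $2b$ and width zero is a pair of partitions, one for each half, and its $\pi_W$ is the product of theirs. Using Lemma~\ref{lem:expand}, $\theta_{r+r'}\le\theta_r\theta_{r'}$ and~\eqref{eq:central-wide}, we obtain
\[
|\E Z-Z_0|\le q^{-\delta'n/12}\bigl(15\sqrt{\mu b}\bigr)^b,\qquad\E Z^2\le Z_0^2+q^{-\delta'n/12}\bigl(15\sqrt{\mu b}\bigr)^{2b}.
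\]
Relative to $Z_0$ and $Z_0^2$ respectively, both errors are at most $16(900eK)^bq^{-\delta'n/12}$. This is $e^{-\Omega(n)}$ when $c$ is small. By Chebyshev's inequality, $Z\ge Z_0/2$ with high probability. On that event,
\[
\max_y|D(y)|\ge(Z_0/2)^{1/b}=\Omega(\sqrt{\lambda n}).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:threshold}
Consider families as in Theorem~\ref{thm:dev}, with any $\lambda\ge1$. Then $\max_T\bigl||\cC\cap T|/\lambda-1\bigr|=o(1)$ with high probability if and only if $\lambda/n\to\infty$.
\end{corollary}
\begin{proof}
By~\eqref{eq:size}, $H$ has rank $m$ with high probability, so we may study $\max_{T,y}|N_T(y)/\lambda-1|$. Deleting a row of $H$ merges the fibers in groups of $q$ and multiplies $\lambda$ by $q$. It cannot increase this maximum. If $\lambda>q^{c_0n}$, append random rows until $q^{c_0n-1}<\lambda\le q^{c_0n}$, and use the upper bound of Theorem~\ref{thm:dev}. If $\lambda<n$, delete rows until $n\le\lambda<qn$, and use its lower bound. In between, the theorem applies directly.
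\end{proof}

With Proposition~\ref{prop:families} and Lemma~\ref{lem:decay}, this proves Theorem~\ref{thm:intro-dev}.

\section{List-Recovery from Few Errors}\label{sec:few}

\subsection{Mixing of Small List-Recovery Balls}

\begin{lemma}\label{lem:small}
For every $q$ there are $\rho_0\in(0,1/e)$ and $c>0$ such that the following holds. Let $B$ be a ball with input lists of size $1\le\ell<q$ and radius $0\le t\le\rho_0n$. Then $\kappa(B)\ge c\,t\ln(n/t)$. If $\ell$ is not a power of $p$, then $\kappa(B)\ge cn$.
\end{lemma}
\begin{proof}
Let $J$ be the set of $i$ for which $T_i$ is not a coset of an additive subgroup. Let $X_1,X_2,X_3$ be independent and uniform in $B$, and let $X_4=X_1+X_2-X_3$. Let $E_j$ be the set of error positions of $X_j$, and let $E=E_1\cup E_2\cup E_3$.

Given $E_1,E_2,E_3$, the positions of $J\setminus E$ belong to $E_4$ independently, each with probability at least $q^{-3}$. Hence
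\[
\Pr[X_4\in B]\le\E\,2^{t-|E_4|}\le2^t\bigl(1-q^{-3}/2\bigr)^{|J|-3t}\le2^{4t}e^{-|J|/(2q^3)} .
\]
If $\ell$ is not a power of $p$, then $J=[n]$, and the second claim follows for small $\rho_0$. For the first claim we may assume $t\ge1$. If $|J|\ge\sqrt{tn}$, the bound above is at most $(t/n)^t$ for small $\rho_0$, as required.

Suppose that $|J|<\sqrt{tn}$. At a position outside $J$, an error in exactly one of $X_1,X_2,X_3$ causes an error in $X_4$. So every position of $E\setminus J$ lies in at least two of $E_1,\dots,E_4$. Thus $X_4\in B$ implies $|E\setminus J|\le2t$.

We count the triples $(E_1,E_2,E_3)$ with this property. Pad each set to size $t$ from a pool of $t$ dummy symbols, order it, and concatenate the three sequences. Each triple has at least $(t!)^3$ encodings, and an encoding determines its triple. In any encoding, at least $t$ entries are dummies, elements of $J$, or repetitions of earlier entries. Such an entry has at most $t+|J|+3t\le5\sqrt{tn}$ possible values, and any entry has at most $2n$. So there are at most $2^{3t}(2n)^{2t}(5\sqrt{tn})^t$ encodings.

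Each $E_j$ takes any given value with probability at most $q^t/\binom nt$, and $t!\binom nt\ge(n/2)^t$. For small $\rho_0$ we conclude that
\[
\Pr[X_4\in B]\le\frac{q^{3t}\,2^{3t}(2n)^{2t}(5\sqrt{tn})^t}{(n/2)^{3t}}=\Bigl(1280\,q^3\sqrt{t/n}\Bigr)^t\le(t/n)^{t/4}.\qedhere
\]
\end{proof}

\subsection{The List Size with Few Errors}

\begin{theorem}[few errors]\label{thm:few}
Fix $q$ and $1<\ell<q$, and let $\rho_0$ be as in Lemma~\ref{lem:small}. Consider list-recovery from $0\le t\le\rho_0n$ errors, with $1\le m\le n$. The following hold with high probability, with constants that depend only on $q$.
\begin{enumerate}
\item If $\ell$ is not a power of $p$, then $L(\cC)=\Theta(L^*)$.
\item If $\ell$ is a power of $p$ and $\lambda=q^{-g}$ with $g\ge0$, then
\[
2^{\lfloor cn/G\rfloor}\le L(\cC)\le2^{Cn/G}L^*,\qquad\text{where}\quad G=g+t\ln(n/t)+\sqrt n .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
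The first item follows from Lemma~\ref{lem:small} and Theorem~\ref{thm:list}. We prove the second.

\medskip\noindent\emph{Upper bound.} Since $g\le n$, we have $G=O(n)$ and $L^*=\Omega(1)$, so constant factors can be absorbed into $C$. If $t\ln(n/t)\ge G/2$, then every ball has $\kappa=\Omega(G)$ by Lemma~\ref{lem:small}, and Lemma~\ref{lem:upper} gives the bound.

Otherwise $g+\sqrt n\ge G/2$. Here we use the argument of~\cite{ZP81}, counting independent tuples as in~\cite{Bsh26}. If $|\cC\cap B|\ge q^d$, then $\cC\cap B$ contains at least $\prod_{i<d}(q^d-q^i)\ge q^{d^2}/4$ linearly independent $d$-tuples. The expected number of such tuples is at most $\lambda^d$. So this event has probability at most $4q^{-d^2-gd}$. Taking $d=\lceil C'n/(g+\sqrt n)\rceil$ with $C'$ large allows a union bound over all balls.

\medskip\noindent\emph{Lower bound.} Following the idea of~\cite{GLM22}, we use subgroups as input lists. As $1<\ell<q$, there are two distinct additive subgroups $V^0,V^1\le\F_q$ of size $\ell$. For $s\in\{0,1\}^n$, let $V_s=\prod_iV^{s_i}$. Put $\mu=\ell^nq^{-m}$. A ball has between $\ell^n$ and $\ell^n(eqn/t)^t$ elements, where the last factor is $1$ for $t=0$. Hence $q^{-O(G)}\le\mu\le1$.

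Let $d=\lfloor cn/G\rfloor$; we may assume $d\ge1$. Let $Z_s$ count the $\F_q$-independent $d$-tuples in $\cC\cap V_s$, and let $Z=\E_sZ_s$ for uniform $s$. If $Z>0$, then some group $\cC\cap V_s$ has at least $2^d$ elements, and it lies inside a ball. We have
\[
\E Z\ge(\ell^n-q^d)^dq^{-md}\ge(1-e^{-\Omega(n)})\mu^d .
\]

For the second moment, consider two independent $d$-tuples $\mathbf x$ in $V_s$ and $\mathbf x'$ in $V_{s'}$, whose union has rank $2d-j$. Pairs with $j=0$ contribute at most $\mu^{2d}$. If $j\ge1$, complete $\mathbf x$ to a basis of the joint span using $d-j$ entries of $\mathbf x'$, and express the other $j$ entries in this basis. Over all $j$, there are at most $2^dq^{2d^2}$ choices of the indices and coefficients.

Fix one choice. Since $\mathbf x'$ is linearly independent, its first dependent entry involves some $x_i$ with a coefficient $\xi\ne0$. Fix all other basis vectors. The fraction of $x_i\in V_s$ for which that entry lies in $V_{s'}$ is at most $|\xi V_s\cap V_{s'}|/\ell^n$. In each coordinate, at most one of $V^0,V^1$ equals the corresponding side of $\xi V_s$, and a different subgroup meets that side in at most half of its elements. So this ratio averages to at most $(3/4)^n$ over $s'$, and the choice contributes at most $\mu^{2d-j}(3/4)^n$. In total,
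\[
\E Z^2\le\mu^{2d}\Bigl(1+2^dq^{2d^2}\mu^{-d}(3/4)^n\Bigr).
\]
Now $d^2\le c^2n$ and $\mu^{-d}\le q^{O(cn)}$. For small $c$, the second term in the parentheses is $e^{-\Omega(n)}$. Hence $\Pr[Z>0]\ge(\E Z)^2/\E Z^2\ge1-e^{-\Omega(n)}$.
\end{proof}

\end{document}
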